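# APPROXIMATE SOLUTION SETS OF LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

For an arbitrary bounded closed convex set $K$ in a Banach space $X$, we find the exact tolerance above which every variational inequality on $K$ with a monotone $L$-Lipschitz operator $X\to X^*$ has approximate solutions. It is determined by skew linear operators alone. All monotone locally Lipschitz problems on such sets have $\varepsilon$-solutions for every $\varepsilon>0$ if and only if every bounded skew operator $X\to X^*$ is weakly compact. This holds in $c_0$, $L^\infty$, $C(\Omega)$ and all $C^*$-algebras. In these spaces uniform continuity on bounded sets also suffices, whereas in general no Hölder exponent below one does. Within these classes, and above the critical tolerance, the approximate solution sets are Hausdorff continuous in the data, although exact solutions need not exist. Applications to vector equilibrium problems, minimax equalities, operators of dense type and sparse solutions are given.

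*Keywords:* $\varepsilon$-solutions; Monotone variational inequalities; Nonreflexive spaces; Lower semicontinuity; Hausdorff upper semicontinuity; Weakly compact operators; Minimax theorems

## 1. INTRODUCTION AND PRELIMINARIES

The stability of approximate solution sets of equilibrium problems has been studied under several kinds of assumptions. For multivalued quasiequilibrium problems, Anh and Khanh [2] prove upper semicontinuity of the $\varepsilon$-solution sets and lower semicontinuity of a modification of them. They assume compactness and the existence of exact solutions. Continuity is obtained in [20], and Hölder continuity in [3], for bifunctions concave in the first argument, a condition that nonlinear variational inequalities seldom meet. Existence of approximate solutions on compact sets is considered in [8].

A main reason given in [2] for using approximate solutions is that exact ones may not exist. For a continuous monotone variational inequality this can happen only if the feasible set is not weakly compact. The basic question is whether the approximate solution sets are then still nonempty and stable. They can be empty for a linear operator on $l^1$ [14]. The question is closely tied to Gossez's operators of dense type [13], and the bounded linear operators of this type were characterized by Bauschke and Borwein [4]. Beyond bounded linear operators and subdifferentials, the results known to us in nonreflexive spaces are mainly negative. Operators not of dense type exist in $c_0$ [7] and in many other spaces [5], and the sum theorem fails in spaces containing $c_0$ or $l^1$ [26].

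We show that for Lipschitz operators the linear obstruction is the only one, even quantitatively. This gives existence and continuity theorems for arbitrary bounded closed convex sets in many classical nonreflexive spaces. Our operators are single-valued, and the feasible set may depend on a parameter but not on the unknown.

In what follows $X$ is a real Banach space and $K\subseteq X$ is a nonempty bounded closed convex set. We write $D$ for the diameter of $K$, $\widetilde K$ for its weak\* closure in $X^{**}$, and $H$ for the Hausdorff distance. A map $T$ with values in $X^*$ is monotone on $K$ if $\langle Tx-Ty,x-y\rangle\ge0$ for $x,y\in K$. For $\varepsilon\ge 0$ we consider the problem

(VI$^\varepsilon$) find $\bar x\in K$ such that $\langle T\bar x,y-\bar x\rangle\ge-\varepsilon$ for each $y\in K$.

Its solution set is $S^\varepsilon(T,K)=\{x\in K: g_T(x)\le\varepsilon\}$, where

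$$g_T(x)=\sup_{y\in K}\langle Tx,x-y\rangle=\max_{\xi\in\widetilde K}\langle Tx,x-\xi\rangle\ \ge 0$$

is the gap function. It is continuous if $T$ is. The terms lower semicontinuous (lsc), Hausdorff upper semicontinuous (H-usc) and closed have their usual meaning for multifunctions, as in [2].

We recall two tools.

- Ekeland's principle [11]. Let $\varphi$ be continuous and bounded below on a complete metric space, let $\varphi(x_0)\le\inf\varphi+\kappa$ and $\delta>0$. Then some $x_1$ satisfies $d(x_0,x_1)\le\kappa/\delta$ and $\varphi(x)\ge\varphi(x_1)-\delta d(x,x_1)$ for all $x$.
- The minimax theorem [12]. Let $\Psi(z,\xi)$ be defined on the product of a convex set and a compact convex set, affine in each variable and continuous in $\xi$. Then $\inf_z\max_\xi\Psi=\max_\xi\inf_z\Psi$.

All linear operators below are bounded. A linear operator $Q:X\to X^*$ is *skew* if $\langle Qx,x\rangle=0$ for all $x$. Each linear $A:X\to X^*$ is the sum of a symmetric operator $P$ and a skew operator $Q$, and $\|Q\|\le\|A\|$. For $\xi,\zeta\in X^{**}$ put

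$$\widehat A(\xi,\zeta)=\langle A^*\zeta,\xi\rangle=\lim_{x\to\xi}\ \lim_{y\to\zeta}\ \langle Ax,y\rangle,$$

where $x,y\in X$ converge in the weak\* topology.

**Definition 1.1** For a skew operator $Q$ let $\gamma_Q(K)=\sup\{|\widehat Q(\xi,\xi)|:\xi\in\widetilde K\}$. The *skew defect* of $K$ is

$$\gamma(K)=\sup\{\gamma_Q(K): Q:X\to X^*\text{ skew},\ \|Q\|\le1\}.$$

**Remark 1.1**

(a) If $Q$ is skew and $x\in X$, then $\widehat Q(x,\xi)=-\widehat Q(\xi,x)$. Hence $\widehat Q(\xi-x,\xi-x)=\widehat Q(\xi,\xi)$ and $\gamma(x+tK)=t^2\gamma(K)$.

(b) A skew operator $Q$ is weakly compact if and only if $\widehat Q(\xi,\xi)=0$ for all $\xi\in X^{**}$ (compare [4]). Indeed, $\widehat Q$ is always weak\* continuous in its first variable, and weak compactness means that it is so in the second. In that case $\widehat Q(\xi,\zeta)+\widehat Q(\zeta,\xi)$ is weak\* continuous in $\xi$ and vanishes for $\xi\in X$, hence everywhere. Conversely, if $\widehat Q$ vanishes on the diagonal, then $\widehat Q(\xi,\zeta)=-\widehat Q(\zeta,\xi)$ is weak\* continuous in $\zeta$.

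(c) If $A=P+Q$ as above and $\langle Ah,h\rangle\ge0$ for $h\in K-K$, then

$$\widehat A(\xi-x,\xi-x)\ge-\gamma_Q(K)\qquad(x\in K,\ \xi\in\widetilde K).\tag{1}$$

Indeed, $P$ is positive semidefinite on the subspace $Z=\bigcup_{t>0}t(K-K)$. So $\langle Pu,v\rangle=(ju,jv)$ on $Z$ for a bounded linear map $j$ into a Hilbert space. If a net $y\in K$ tends weak\* to $\xi$, then $j(y-x)$ tends weakly to some $w$, and $\widehat P(\xi-x,\xi-x)=\|w\|^2\ge0$. Now use (a).

**Definition 1.2** ([23]) A series $\sum u_n$ is *weakly unconditionally Cauchy* (wuC) if the finite sums $\sum a_nu_n$ with $|a_n|\le1$ form a bounded set. The space $X$ has *property* (V) if a bounded set $W\subseteq X^*$ is relatively weakly compact whenever $\sup_{f\in W}|\langle f,u_n\rangle|\to0$ for every wuC series $\sum u_n$ in $X$.

**Remark 1.2** The spaces $c_0$ and $C(\Omega)$, with $\Omega$ compact, have property (V) [23], and therefore so do $l^\infty$ and $L^\infty$. So does every $C^*$-algebra [24], regarded here as a real space. The dual of a space with (V) is weakly sequentially complete [23]. By the Orlicz–Pettis theorem, the terms of every wuC series in such a dual tend to zero in norm. Applying this to $\sum A^*u_n$, we see that every linear $A:X\to X^*$ is weakly compact. Thus $\gamma(K)=0$ for every $K$ in a space with (V).

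**Example 1.1** Let $K$ be the unit ball of $l^1$ and $\langle Qe_m,e_n\rangle=\operatorname{sign}(n-m)$, as in [14]. If $\xi$ is a weak\* cluster point of $(e_n)$, then $\widehat Q(\xi,\xi)=1$. So $\gamma(K)=1$.

**Example 1.2** Let $K$ be the unit ball of $c_0$. Then $\gamma(K)=0$. The operator $Tx=(2^{-n}(x_n-2))_n$ is monotone and Lipschitz, but $S^0(T,K)=\emptyset$, since an exact solution would have $x_n=1$ for all $n$.

The paper is arranged as follows. In Section 2 we determine when $\varepsilon$-solutions exist and show that the assumptions are essential. In Section 3 we prove an error bound and the continuity of the $\varepsilon$-solution sets. Section 4 contains the applications.

## 2. EXISTENCE OF $\varepsilon$-SOLUTIONS

The first step of the proof below uses the linearized gap function, which Marcotte and Dussault [21] employed in finite dimensions. The smoothing and linearization in the last two steps follow standard methods for Lipschitz maps, see [6, Chapters 6 and 7].

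**THEOREM 2.1** *Assume that $T$ is defined on an open subset of $X$ containing $K$ and is monotone on $K$.*

(i) *If each point of $K$ has a neighborhood in $X$ on which $T$ is $L$-Lipschitz, then $S^\varepsilon(T,K)\neq\emptyset$ for each $\varepsilon>L\gamma(K)$.*

(ii) *If $T$ is locally Lipschitz and $\gamma(K)=0$, then $S^\varepsilon(T,K)\ne\emptyset$ for each $\varepsilon>0$.*

*Proof* **Step 1. A descent inequality.** Let $x\in K$, and let $G$ be a map into $X^*$ defined at the points of $K$ near $x$. Let $A:X\to X^*$ be linear with skew part $Q$, and suppose that

$$\langle Ah,h\rangle\ge0\ \ (h\in K-K),\qquad \|G(x+t(z-x))-Gx-tA(z-x)\|=o(t)\ \ (z\in K)\tag{2}$$

as $t\downarrow0$. We claim that

$$\inf_{z\in K}\ \limsup_{t\downarrow0}\frac{g_G(x+t(z-x))-g_G(x)}{t}\le\gamma_Q(K)-g_G(x).\tag{3}$$

For $z\in K$ and $\xi\in\widetilde K$ put

$$\Psi(z,\xi)=\langle Gx,z-\xi\rangle+\langle A(z-x),x-\xi\rangle .$$

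Fix $z$ and write $x_t=x+t(z-x)$. By (2), uniformly in $\xi\in\widetilde K$,

$$\langle Gx_t,x_t-\xi\rangle=(1-t)\langle Gx,x-\xi\rangle+t\Psi(z,\xi)+o(t).$$

So the upper limit in (3) is at most $\max_\xi\Psi(z,\xi)-g_G(x)$. Now fix $\xi$ and let $z\in K$ tend weak\* to $\xi$. By (1),

$$\inf_{z\in K}\Psi(z,\xi)\le-\widehat A(\xi-x,\xi-x)\le\gamma_Q(K).$$

The function $\Psi$ is affine in each variable and weak\* continuous in $\xi$. The minimax theorem gives $\inf_z\max_\xi\Psi\le\gamma_Q(K)$, and (3) follows.

**Step 2. Reduction to a separable set.** Choose nonempty countable sets $C_1\subseteq C_2\subseteq\dots\subseteq K$, each closed under rational convex combinations, such that

$$\sup_{y\in C_{n+1}}\langle Tx,x-y\rangle=g_T(x)\qquad(x\in C_n).$$

The closure $K_0$ of their union is convex and separable. The gap functions of $T$ for $K_0$ and for $K$ are continuous and agree on a dense subset of $K_0$, hence on $K_0$. Also $\gamma_Q(K_0)\le\gamma_Q(K)$ for every $Q$. So we may assume that $K$ has a dense sequence $(k_n)_{n\ge1}$.

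**Step 3. An almost stationary point of a smoothed problem.** Fix $\delta>0$. By Ekeland's principle and a translation, we may assume that $0\in K$ and

$$g_T(x)+\delta\|x\|\ge g_T(0)\qquad(x\in K).$$

Choose $r>0$ such that $T$ is $L_0$-Lipschitz on $\{x\in X:\|x\|\le2r\}$, with $L_0=L$ in case (i). For $\tau\in[0,1]^{\mathbb N}$ put $z(\tau)=\sum_n2^{-n}\tau_nk_n\in K$. For $0<\eta<1$ with $\eta D<r$ define

$$Gx=\int T\big((1-\eta)x+\eta z(\tau)\big)\,d\tau\qquad(x\in X,\ \|x\|\le r).$$

This is the Bochner integral of a continuous function with respect to the product Lebesgue measure. The map $G$ is $L_0$-Lipschitz and is monotone on $K_r=\{x\in K:\|x\|\le r\}$. On $K_r$ we have $\|Gx-Tx\|\le L_0\eta D$, and hence

$$|g_G(x)-g_T(x)|\le\kappa:=L_0\eta D^2 .$$

Take $\eta$ so small that $\kappa\le\delta$ and $2\kappa<\delta r$. The value of $g_G+\delta\|\cdot\|$ at $0$ exceeds its infimum over $K_r$ by at most $2\kappa$. Ekeland's principle therefore gives $x_1\in K$ with $\|x_1\|<r$ and

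$$g_G(x)\ge g_G(x_1)-2\delta\|x-x_1\|\qquad(x\in K_r).\tag{4}$$

**Step 4. Linearization at $x_1$.** Let $Y$ be the closed span of $K$. We claim that, for $h\in Y$ and $\|x\|<r$, the directional derivative $\partial_hG(x)$ exists in norm, is linear in $h$ and is continuous in $x$.

Moving $x$ in the direction $k_n$ amounts to shifting the variable $\tau_n$. Hence

$$\partial_{k_n}G(x)=\frac{2^n(1-\eta)}{\eta}\int\Big[T\big((1-\eta)x+\eta z(\tau)\big)\Big]_{\tau_n=0}^{\tau_n=1}\,d\tau,$$

which is continuous in $x$. This proves the claim on the span of the $k_n$. It extends to $Y$ because the difference quotients of $G$ are $L_0$-Lipschitz in $h$.

Next we extend $h\mapsto\partial_hG(x_1)$ to $X$. For a nonzero finite-dimensional subspace $E\subseteq X$, let $\chi_E$ be a smooth probability density supported in the unit ball of $E$. For $0<\rho<r-\|x_1\|$, let $A_{E,\rho}:E\to X^*$ be the derivative at $0$ of the smooth map

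$$E\ni h\longmapsto\int_EG(x_1+h+\rho e)\chi_E(e)\,de .$$

Then $\|A_{E,\rho}\|\le L_0$, and for $h\in E\cap Y$,

$$\|A_{E,\rho}h-\partial_hG(x_1)\|\le\sup_{\|x-x_1\|\le\rho}\|\partial_hG(x)-\partial_hG(x_1)\|.$$

Direct the pairs $(E,\rho)$ by increasing $E$ and decreasing $\rho$. Let $Ah$ be the weak\* limit of $A_{E,\rho}h$ along an ultrafilter containing all tails. Then $A:X\to X^*$ is linear, $\|A\|\le L_0$, and $Ah=\partial_hG(x_1)$ for $h\in Y$.

Let $h=z-z'$ with $z,z'\in K$. For small $s>0$, the point $x=(1-s)x_1+sz'$ satisfies $x+th\in K_r$ for $0\le t\le s$. Monotonicity gives $\langle\partial_hG(x),h\rangle\ge0$. Letting $s\downarrow0$, we get $\langle Ah,h\rangle\ge0$. Thus (2) holds at $x_1$.

By (4), the left-hand side of (3) at $x_1$ is at least $-2\delta D$. Therefore, with $Q$ the skew part of $A$,

$$g_T(x_1)\le\gamma_Q(K)+(2D+1)\delta.\tag{5}$$

Here $\gamma_Q(K)\le L_0\gamma(K)$, which is $L\gamma(K)$ in case (i) and $0$ in case (ii). As $\delta$ is arbitrary, both assertions follow. ■

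The tolerance in Theorem 2.1 is exact for every set $K$.

**THEOREM 2.2**

(i) *For every $K$ and every $L>0$,*

$$\sup_T\ \inf_{x\in K}g_T(x)=L\gamma(K),$$

*where $T$ ranges over the monotone $L$-Lipschitz maps $X\to X^*$. The supremum is the same over affine maps with skew linear part.*

(ii) *The following are equivalent.*

 (a) *$S^\varepsilon(T,K)\ne\emptyset$ for all $K\subseteq X$, all monotone locally Lipschitz $T:X\to X^*$ and all $\varepsilon>0$.*

 (b) *Every skew operator $X\to X^*$ is weakly compact.*

*Proof* Let $Q$ be skew with $\|Q\|\le L$, and let $\xi\in\widetilde K$. Changing the sign of $Q$, we may assume that $\widehat Q(\xi,\xi)\le0$. The map $Tx=Qx+Q^*\xi$ is monotone and $L$-Lipschitz. For every $x\in X$,

$$\langle Tx,x-\xi\rangle=-\langle Qx,\xi\rangle+\langle Q^*\xi,x\rangle-\widehat Q(\xi,\xi)=|\widehat Q(\xi,\xi)|.\tag{6}$$

So $g_T\ge|\widehat Q(\xi,\xi)|$ on $K$. Together with Theorem 2.1(i), this proves (i). By Remark 1.1(b), condition (b) means that $\gamma(K)=0$ for all $K$. Thus (ii) follows from (i) and Theorem 2.1(ii). ■

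The following example shows that it is not enough for $T$ to be Lipschitz on $K$ alone.

**Example 2.1** Let $(e_n)$ be the unit vector basis of an isometric copy of $l^1$ in $X=l^\infty$, and let $K$ be its closed convex hull. Then $\gamma(K)=0$. Choose $f_m\in X^*$ of norm one with $\langle f_m,e_n\rangle=\operatorname{sign}(m-n)$. The map $T(\sum a_me_m)=\sum a_mf_m$ is monotone and $1$-Lipschitz on $K$. For $x\in K$ we have $\langle Tx,x-e_n\rangle\to1$, so $S^\varepsilon(T,K)=\emptyset$ for $\varepsilon<1$.

The next example shows that Lipschitz continuity cannot be replaced by Hölder continuity with any exponent $\alpha\in(0,1)$. It uses the play operator of hysteresis theory [19].

**Example 2.2** Choose $p$ with $2<p<1+1/\alpha$. For a real sequence $x=(x_n)_{n\ge0}$ and $q\ge1$ let

$$V_q(x)=\sup_{n_0<\dots<n_k}\Big(\sum_i|x_{n_i}-x_{n_{i-1}}|^q\Big)^{1/q}.$$

Let $X$ be the James space of sequences with $x_0=0$, $x_n\to0$ and $\|x\|=V_p(x)<\infty$. Let $s_m$ be the indicator of $\{1,\dots,m\}$. Then $X^{**}=X\oplus\mathbb R\xi$, where $\xi$ is the weak\* limit of $(s_m)$, see [10].

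*Every skew operator $Q$ on $X$ is weakly compact.* By Remark 1.1(a),(b), it suffices to show that $c=\widehat Q(\xi,\xi)$ is zero. Given $k$ and $\eta>0$, choose $m_1<\dots<m_{3k}$ such that the vectors $y_i=s_{m_i}$ satisfy $|\langle Qy_i,y_j\rangle-c|<\eta$ for $i<j$. Put

$$u=\sum_{j\le k}(y_{3j-1}-y_{3j-2}),\qquad v=\sum_{j\le k}(y_{3j}-y_{3j-1}).$$

Then $|\langle Qu,v\rangle-kc|\le4k^2\eta$ and $\|u\|,\|v\|\le(2k)^{1/p}$. Hence $k|c|\le\|Q\|(2k)^{2/p}$ for all $k$, and $c=0$.

*The operator.* For $x\in X$ let $z_0=0$, and let $z_n$ be the point of $[x_n-\frac14,x_n+\frac14]$ nearest to $z_{n-1}$. Define

$$\langle Tx,h\rangle=\sum_{n\ge1}(z_n-z_{n-1})h_n .$$

We check that $z$ has finite variation. We have $x_n=z_n+\frac14$ when $z_n>z_{n-1}$, and $x_n=z_n-\frac14$ when $z_n<z_{n-1}$. Group the nonzero increments of $z_0,\dots,z_N$ into maximal runs of one sign, ending at $n_1<n_2<\dots$. Then $|z_{n_1}|\le\|x\|$, and $|x_{n_i}-x_{n_{i-1}}|=|z_{n_i}-z_{n_{i-1}}|+\frac12$ for $i\ge2$. Hence

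$$V_1(z)\le\|x\|+2^{p-1}\|x\|^p,\tag{7}$$

and in particular $Tx\in X^*$.

*$T$ is monotone.* Let $z'$ correspond to $x'\in X$, and put $u=x-x'$, $d=z-z'$. The rule giving $z_n$ is nondecreasing in $x_n$ and $z_{n-1}$, and commutes with adding a constant to both. So

$$d_n=(1-\theta_n)d_{n-1}+\theta_nu_n\quad\text{for some }\theta_n\in[0,1].\tag{8}$$

It follows that

$$(d_n-d_{n-1})u_n\ge(d_n-d_{n-1})d_n\ge\tfrac12(d_n^2-d_{n-1}^2).$$

Summing gives $\langle Tx-Tx',u\rangle\ge0$.

*$T$ is $\alpha$-Hölder on bounded sets.* Take independent events with probabilities $\theta_n$. Let $\nu(n)$ be the last index at most $n$ whose event occurs, or $0$ if there is none. By (8), $d_n=\mathbb E\,u_{\nu(n)}$. Since $\nu$ is nondecreasing and $V_p$ is convex, $V_p(d)\le\|u\|$.

Define $q$ by $1/q=1-\alpha+\alpha/p$. By Hölder's inequality, $V_q(d)\le V_1(d)^{1-\alpha}\|u\|^\alpha$. Our choice of $p$ gives $1/p+1/q>1$. Under this condition Young's inequality [27] states that, for $h_0=0$,

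$$\Big|\sum_{n=1}^N(d_n-d_{n-1})h_n\Big|\le C_{p,q}V_q(d)V_p(h).$$

Thus $\|Tx-Tx'\|\le C_{p,q}V_1(d)^{1-\alpha}\|x-x'\|^\alpha$, and $V_1(d)$ is bounded by (7).

*There are no $\varepsilon$-solutions for $\varepsilon<\frac14$.* Let $K=\{x\in X:1=x_1\ge x_2\ge\dots\}$. For $x\in K$ and $n\ge1$ we have $z_n=\min\{\frac34,x_n+\frac14\}$. This sequence decreases from $\frac34$ to $\frac14$, and it decreases strictly only where $x_n<\frac12$. Therefore

$$g_T(x)\ge\lim_m\langle Tx,x-s_m\rangle=\sum_{n\ge2}(z_{n-1}-z_n)(1-x_n)\ge\tfrac14 .$$

In the spaces of Remark 1.2 no such example exists, because monotonicity and uniform continuity force weak compactness. For linear operators, assertion (i) below is contained in [23]. For derivatives of smooth functions on $c_0$, a compactness theorem of the same kind is due to Hájek [15].

**THEOREM 2.3** *Assume that $X$ has property* (V) *and that $T:X\to X^*$ is monotone and uniformly continuous on bounded sets.*

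(i) *$T$ maps bounded sets to relatively weakly compact sets.*

(ii) *$S^\varepsilon(T,K)\ne\emptyset$ for each $K$ and each $\varepsilon>0$.*

*Proof* (i) We may assume that $T0=0$, so that $e(v):=\langle Tv,v\rangle\ge0$. Let $B$ be the closed ball of radius $R$ about $0$, and $b=\sup_B\|Tx\|<\infty$.

We first show that if $w\in X$, $t>0$ and $e(\pm tw)\le1$, then the functional $f=-T(tw)/t$ satisfies

$$|\langle Tx,w\rangle-\langle f,x\rangle|\le3(bR+1)/t\qquad(x\in B).\tag{9}$$

Monotonicity at the pairs $x,\pm tw$ gives

$$t\langle Tx,w\rangle+\langle T(tw),x\rangle\le bR+1,\qquad -t\langle Tx,w\rangle+\langle T(-tw),x\rangle\le bR+1.$$

Adding these and using $B=-B$, we get $|\langle T(tw)+T(-tw),x\rangle|\le2(bR+1)$ on $B$. With the second inequality this yields $t\langle Tx,w\rangle+\langle T(tw),x\rangle\ge-3(bR+1)$, and (9) follows.

Suppose that $T(B)$ is not relatively weakly compact. By (V) there are a wuC series $\sum u_n$, points $x_n\in B$ and $c>0$ with $\langle Tx_n,u_n\rangle\ge2c$. Let $C$ bound the norms of the finite sums $\sum a_nu_n$ with $|a_n|\le1$. Then

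$$\sum_m|\langle Tx,u_m\rangle|\le Cb\qquad(x\in B).\tag{10}$$

Rosenthal's lemma [9, Chapter VII] says that a matrix whose rows are bounded in $l^1$ has an infinite principal submatrix whose off-diagonal absolute row sums are as small as we wish. So we may assume that $\sum_{m\ne n}|\langle Tx_n,u_m\rangle|\le c$ for all $n$.

Fix $j\ge1$ and put $t=3\cdot2^j(bR+1)$. Let $\omega$ be the modulus of continuity of $T$ on the ball of radius $tC$, and choose $k$ with $tC\,\omega(2tC/k)\le1$. Take a set $I_j$ of $2^k$ indices, disjoint from $I_1,\dots,I_{j-1}$, and a bijection $\theta:I_j\to\{-1,1\}^k$. For $\sigma\in\{-1,1\}^k$ put

$$v_i=\sum_{n\in I_j}\theta_i(n)u_n,\qquad w(\sigma)=\frac1k\sum_{i=1}^k\sigma_iv_i .$$

Let $\sigma^i$ denote $\sigma$ with the $i$-th sign reversed. Averaging over $\sigma$,

$$\mathbb E\big[e(tw(\sigma))+e(-tw(\sigma))\big]=\frac tk\sum_{i=1}^k\mathbb E\,\sigma_i\big\langle T(tw(\sigma))-T(tw(\sigma^i)),v_i\big\rangle\le tC\,\omega(2tC/k)\le1.$$

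Hence some $w_j=w(\sigma)$ has $e(\pm tw_j)\le1$. By (9), there is $f_j\in X^*$ with

$$|\langle Tx,w_j\rangle-\langle f_j,x\rangle|\le2^{-j}\qquad(x\in B).$$

Now $w_j=\sum_{n\in I_j}a_nu_n$ with $|a_n|\le1$, and $a_n=1$ for the index $n$ with $\theta(n)=\sigma$. For this index $\langle Tx_n,w_j\rangle\ge c$, and so $R\|f_j\|\ge c-2^{-j}$. On the other hand, (10) gives $\sum_j|\langle f_j,x\rangle|\le Cb+1$ on $B$. Thus $\sum f_j$ is a wuC series in $X^*$ whose terms do not tend to zero. This contradicts Remark 1.2.

(ii) The variational inequality on the convex hull of finitely many points of $K$ has an exact solution [16]. By monotonicity, the weak\* compact sets $\{\xi\in\widetilde K:\langle Ty,\xi-y\rangle\le0\}$, $y\in K$, therefore have the finite intersection property. Let $\xi$ be a common point.

As $K$ is convex, $\xi$ lies in its closure for the Mackey topology $\tau(X^{**},X^*)$. By (i) and Krein's theorem, convergence in this topology is uniform on $T(K)$. So for each $s\in(0,1)$ there is $x\in K$ with $\langle Ty,x-y\rangle\le s^2$ for all $y\in K$. Replacing $y$ by $x+s(y-x)$ gives $g_T(x)\le s+D\,\omega_K(sD)$, where $\omega_K$ is the modulus of continuity of $T$ on $K$. The right-hand side tends to $0$ with $s$. ■

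## 3. CONTINUITY OF THE $\varepsilon$-SOLUTION SETS

We say that $(T,K)$ is *admissible with threshold* $\varepsilon_0$ in each of the following cases:

- the assumptions of Theorem 2.1(i) hold and $\varepsilon_0\ge L\gamma(K)$;
- the assumptions of Theorem 2.1(ii) or of Theorem 2.3 hold and $\varepsilon_0\ge0$.

Applying the existence theorems to shrunken copies of $K$ gives an error bound. The step used is an implicit discrete form of the best response dynamics, along which the gap is known to decrease for smooth monotone problems in finite dimensions [18].

**THEOREM 3.1** *Let $(T,K)$ be admissible with threshold $\varepsilon_0$. If $x\in K$ and $g_T(x)>\varepsilon>\varepsilon_0$, then*

$$d\big(x,S^\varepsilon(T,K)\big)\le D\,\frac{g_T(x)-\varepsilon}{g_T(x)-\varepsilon_0}.$$

*Proof* Let $t\le1$ exceed the fraction on the right. Then $\delta:=\varepsilon-(1-t)g_T(x)-t\varepsilon_0>0$. The set $K_t=(1-t)x+tK$ is contained in $K$, and $\gamma(K_t)=t^2\gamma(K)$. By Section 2, the problem on $K_t$ has a $(t^2\varepsilon_0+t\delta)$-solution $x'=(1-t)x+tz$ with $z\in K$. This means that

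$$\langle Tx',z-y\rangle\le t\varepsilon_0+\delta\qquad(y\in K).$$

Monotonicity at $x,x'$ gives $\langle Tx',x-z\rangle\le\langle Tx,x-z\rangle\le g_T(x)$. Hence, for $y\in K$,

$$\langle Tx',x'-y\rangle=(1-t)\langle Tx',x-z\rangle+\langle Tx',z-y\rangle\le\varepsilon .$$

So $x'\in S^\varepsilon(T,K)$ and $\|x'-x\|\le tD$. ■

The bound is attained for $T\equiv1$, $K=[0,1]$, $x=1$ and $\varepsilon_0=0$.

**THEOREM 3.2** *Let $(T,K)$ and $(T',K')$ be admissible with threshold $\varepsilon_0$, and let both sets have diameter at most $D$. Assume that $\|Tx\|\le b$ on $K$, $\|T'x'\|\le b$ on $K'$, $H(K,K')<\rho$, and*

$$\|Tx-T'x'\|\le\sigma\quad\text{whenever }x\in K,\ x'\in K',\ \|x-x'\|<\rho .$$

*Then, for $\varepsilon,\varepsilon'>\varepsilon_0$,*

$$H\big(S^\varepsilon(T,K),S^{\varepsilon'}(T',K')\big)\le\rho+D\,\frac{|\varepsilon-\varepsilon'|+D\sigma+2b\rho}{\min\{\varepsilon,\varepsilon'\}-\varepsilon_0}.$$

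*Proof* Let $x\in S^\varepsilon(T,K)$ and choose $x'\in K'$ with $\|x-x'\|<\rho$. Given $y'\in K'$, choose $y\in K$ with $\|y-y'\|<\rho$. Then

$$\langle T'x',x'-y'\rangle\le D\sigma+2b\rho+\langle Tx,x-y\rangle\le D\sigma+2b\rho+\varepsilon .$$

Either $x'\in S^{\varepsilon'}(T',K')$, or Theorem 3.1 applies to $x'$. In both cases $d(x,S^{\varepsilon'}(T',K'))$ is at most the stated bound. The assumptions are symmetric in the two problems. ■

Now let $\Lambda$ and $M$ be topological spaces. Let $K(\lambda)$, $\lambda\in\Lambda$, be nonempty bounded closed convex sets, and let $T_\mu:X\to X^*$, $\mu\in M$, be monotone. Write $S^\varepsilon(\lambda,\mu)=S^\varepsilon(T_\mu,K(\lambda))$.

**Corollary 3.1** *Assume that $H(K(\lambda),K(\lambda_0))\to0$ as $\lambda\to\lambda_0$, and that $T_\mu\to T_{\mu_0}$ uniformly on bounded sets as $\mu\to\mu_0$. Let $\varepsilon>0$ and let one of the following hold.*

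(a) *All $T_\mu$ are $L$-Lipschitz and $\varepsilon>L\gamma(K(\lambda_0))$.*

(b) *Every skew operator $X\to X^*$ is weakly compact, and each $T_\mu$ is Lipschitz on bounded sets.*

(c) *$X$ has property* (V)*, and each $T_\mu$ is uniformly continuous on bounded sets.*

*Then $S^\varepsilon(\cdot,\cdot)$ has nonempty values near $(\lambda_0,\mu_0)$ and is continuous at this point for the Hausdorff distance. In particular it is lsc, H-usc and closed there.*

*Proof* For $\|Q\|\le1$ we have $|\widehat Q(\xi,\xi)-\widehat Q(\zeta,\zeta)|\le(\|\xi\|+\|\zeta\|)\|\xi-\zeta\|$. Passing to weak\* closures does not increase the Hausdorff distance, so $\gamma(K(\lambda))\to\gamma(K(\lambda_0))$. Thus in all three cases the problems near $(\lambda_0,\mu_0)$ are admissible with a common threshold $\varepsilon_0<\varepsilon$. Since $T_{\mu_0}$ is bounded and uniformly continuous on bounded sets, Theorem 3.2 applies with bounded $b,D$ and with $\rho,\sigma\to0$. Closedness follows because $S^\varepsilon(\lambda_0,\mu_0)$ is closed. ■

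Here both semicontinuity properties hold for the unmodified sets $S^\varepsilon$, even when there is no exact solution, as in Example 1.2. The following example shows that lower semicontinuity fails, for some constant perturbation on some segment, whenever a continuous operator is not monotone.

**Example 3.1** Let $T:X\to X^*$ be continuous and not monotone. There are $a,h\in X$ and $c>0$ such that $\varphi(t)=\langle T(a+th),h\rangle$ satisfies $\varphi(1)+c<\varphi(0)$. Let $s$ minimize $\varphi(t)+ct$ on $[0,1]$, so that $s>0$. Choose $f\in X^*$ with $\langle f,h\rangle=1$ and put

$$K=\{a+th:0\le t\le s\},\qquad T_\mu=T+\big(\tfrac{cs}2-\varphi(s)+\mu\big)f\quad(\mu\ge0),\qquad\varepsilon=\tfrac{cs^2}{2}.$$

The gap of $T_\mu$ at $a+th$ is at least $ct(\frac{3s}2-t)+t\mu$, with equality at $t=s$. So $a+sh$ is an $\varepsilon$-solution for $\mu=0$, while for $\mu>0$ no $\varepsilon$-solution has $t\ge s/2$.

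## 4. APPLICATIONS

We give four consequences of Section 2. None of them assumes compactness of the feasible set.

### 4.1. Vector equilibrium problems

Let $Y$ be a Banach space with closed unit ball $B_Y$, and let $C\ne Y$ be a closed convex cone with nonempty interior. Let $F:X\times X\to Y$ be $C$-convex in the second variable, with $F(x,x)=0$ and $F(x,y)+F(y,x)\in-C$.

**Corollary 4.1** *Assume that every skew operator $X\to X^*$ is weakly compact. Assume also that $F(x,\cdot)$ has a Gâteaux derivative $U(x)\in L(X,Y)$ at $x$, and that $U$ is locally Lipschitz. Then for each $K$ and each $\varepsilon>0$ there is $\bar x\in K$ such that*

$$F(\bar x,y)\in(Y\setminus-\operatorname{int}C)+\varepsilon B_Y\qquad(y\in K).$$

*Thus $\varepsilon$-solutions of both types considered in* [2] *exist.*

*Proof* Take $y^*\in Y^*$ of norm one and nonnegative on $C$, and $e\in B_Y$ with $y^*(e)\ge\frac12$. Put $Tx=y^*\circ U(x)$. By convexity, $y^*(F(x,y))\ge\langle Tx,y-x\rangle$, and so $T$ is monotone. By Theorem 2.2 there is $\bar x\in S^{\varepsilon/2}(T,K)$. Then $y^*(F(\bar x,y)+\varepsilon e)\ge0$ for $y\in K$, while $y^*<0$ on $-\operatorname{int}C$. ■

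### 4.2. Minimax equalities

The link between minimax equalities, iterated limits and weak compactness is classical, see [25]. For smooth functions we obtain a condition on the spaces alone.

**Corollary 4.2** *For Banach spaces $X_1$ and $X_2$ the following are equivalent.*

(a) *Every linear operator $X_1\to X_2^*$ is weakly compact.*

(b) *Whenever $K_i\subseteq X_i$ are nonempty bounded closed convex sets, and $\ell$ is convex–concave on $K_1\times K_2$ with a locally Lipschitz derivative on a neighborhood of $K_1\times K_2$,*

$$\inf_{x\in K_1}\sup_{y\in K_2}\ell(x,y)=\sup_{y\in K_2}\inf_{x\in K_1}\ell(x,y).$$

*Proof* Put $X=X_1\times X_2$, $K=K_1\times K_2$ and $T=(\ell'_x,-\ell'_y)$. Then $T$ is monotone on $K$, and

$$\sup_{y\in K_2}\ell(\bar x,y)-\inf_{x\in K_1}\ell(x,\bar y)\le g_T(\bar x,\bar y),\tag{11}$$

with equality if $\ell$ is affine in each variable.

Assume (a) and follow the proof of Theorem 2.1. Let $J(x,y)=(x,-y)$. The form $\langle A_{E,\rho}u,Jv\rangle$ on $E$ is the second derivative of a smoothed version of $\ell$, so it is symmetric. In the limit, $\langle Au,Jv\rangle$ is symmetric. Hence the skew part $Q$ of $A$ vanishes, as a form, on $X_1\times X_1$ and on $X_2\times X_2$. Its two remaining blocks are given by an operator $X_1\to X_2^*$ and its transpose, which are weakly compact by (a). So $\gamma_Q(K)=0$, and (5) and (11) give (b).

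Conversely, let $B:X_1\to X_2^*$ not be weakly compact. The skew operator $Q$ associated with $\langle Bx,y\rangle$ is not weakly compact either. So $\gamma_Q(K)>0$ when $K_1,K_2$ are the unit balls. The operator $T$ in (6) is then associated with $\pm\langle Bx,y\rangle$ plus a linear function. By the equality case of (11), this function violates (b). ■

By the argument of Remark 1.2, condition (a) holds when both spaces have property (V), for instance for any two $C^*$-algebras.

### 4.3. Operators of dense type

A continuous monotone map $T:X\to X^*$ is maximal monotone. By [22], it is of Gossez's dense type (D) if and only if

$$\inf_{x\in X}\langle Tx-x^*,x-\xi\rangle\le0\quad\text{for all }x^*\in X^*,\ \xi\in X^{**}.\tag{12}$$

**Corollary 4.3**

(i) *Every monotone locally Lipschitz map $X\to X^*$ is of type* (D) *if and only if every skew operator $X\to X^*$ is weakly compact.*

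(ii) *If $X$ has property* (V)*, then every monotone map $X\to X^*$ that is uniformly continuous on bounded sets is of type* (D).

*Proof* Let $K$ be the ball of radius $\|\xi\|$ about $0$. For $x\in K$ the expression in (12) is at most $g_{T-x^*}(x)$. So (12) follows from Theorem 2.2 or Theorem 2.3. If a skew operator is not weakly compact, then (6) shows that it or its negative violates (12). ■

In particular, on $c_0$ the phenomenon found in [7] cannot occur for everywhere defined operators that are locally Lipschitz or uniformly continuous on bounded sets.

### 4.4. Sparse approximate solutions

Existence without compactness also gives finite-dimensional statements that are uniform in the dimension.

**Corollary 4.4** *For each $\varepsilon>0$ there is $N(\varepsilon)$ with the following property. Let $n\ge1$, let $V\subseteq[-1,1]^n$ be finite and nonempty, and let $T:\mathbb R^n\to\mathbb R^n$ be monotone on $\operatorname{conv}V$, with*

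$$\|T0\|_1\le1,\qquad\|Tx-Ty\|_1\le\|x-y\|_\infty\quad(x,y\in\mathbb R^n).$$

*Then some convex combination of at most $N(\varepsilon)$ points of $V$ belongs to $S^\varepsilon(T,\operatorname{conv}V)$.*

*Proof* Otherwise, for each $j$ there are data $(n_j,V_j,T_j)$ for which no combination of at most $j$ points is an $\varepsilon$-solution. Let $X$ be the ultraproduct of the spaces $(\mathbb R^{n_j},\|\cdot\|_\infty)$ along a free ultrafilter $\mathcal U$. It is isometric to a space $C(\Omega)$ [17].

Let $V\subseteq X$ be the set of classes of sequences $(v_j)$ with $v_j\in V_j$, and let $K$ be its closed convex hull. The formula $\langle Tx,h\rangle=\lim_{\mathcal U}\langle T_jx_j,h_j\rangle$ defines a $1$-Lipschitz map $X\to X^*$ that is monotone on $K$. By Theorem 2.1 and the continuity of $g_T$, some finite convex combination $x=\sum_{i=1}^Na_iv^i$ of points of $V$ has $g_T(x)<\varepsilon$.

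For $j\ge N$, the point $x_j=\sum_ia_iv^i_j$ is not an $\varepsilon$-solution. So $\langle T_jx_j,x_j-y_j\rangle>\varepsilon$ for some $y_j\in V_j$. Passing to the limit gives $g_T(x)\ge\varepsilon$, a contradiction. ■

The proof gives no explicit value of $N(\varepsilon)$. For small $\varepsilon$ no such bound exists if the two norms are interchanged, since $\varepsilon$-optimal strategies in matrix games may need supports of order $\log n$ [1].
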